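# The price of an unknown error law in deconvolution on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $[0,1]$, lying in a known periodic Sobolev ellipsoid of order $p\ge1$, is to be recovered from $n$ observations with additive real-valued errors. The error law is unknown, but $m\ge n$ pure errors are observed. We ask when one estimator attains, for each error law separately, the minimax quadratic risk of a statistician who knows that law. We impose tail bounds only, so the law may be singular and its characteristic function may vanish.

For tails bounded by a multiple of $\exp(-|t|^\gamma)$ and $m=n(\log n)^\beta$, this is possible up to a constant factor if $\beta>1/\gamma-2p$, and impossible if $\beta<1/\gamma-2p$. In particular, $m=n$ suffices for every law with an exponential moment. If the unit interval at $t$ has mass $O(|t|^{-s})$ with $s\ge2$, then $m=n^{s/(s-1)}$ suffices. For smaller powers of $n$, the best possible ratio of the two risks is $(nm^{1/s-1})^{3/4}$ up to logarithms. The lower bounds concern the worst case over a tail class with a sufficiently large constant.

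*Keywords:* deconvolution, unknown error law, noise sample, minimax risk, heavy tails.

## 1 Introduction

Let $X$ have a density $f$ on $[0,1]$, and let $\varepsilon$ be an independent real random variable with unknown law $\mu$. We wish to estimate $f$ from two independent iid samples
$$Y_1,\dots,Y_n\sim f*\mu\qquad\text{and}\qquad\varepsilon_1,\dots,\varepsilon_m\sim\mu .$$
The second sample stands in for knowledge of $\mu$. We determine how large it must be to do so without loss.

On the circle the answer is reassuring. Johannes and Schwarz (2013) obtain the minimax rates in both sample sizes. Johannes and Loizeau (2021) attain these rates, in some cases up to logarithms, by aggregating orthogonal series estimators. They observe in their Remark 3.1 that $m\ge n$ makes the estimation of the error negligible, for every error density they consider. Both papers also note that their series representation remains valid for a compactly supported signal on the line.

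That representation, however, uses only $Y \bmod 1$. If $\mu$ is uniform on $[0,1]$, then $Y\bmod 1$ carries no information, although $f$ can be estimated from $Y$ at a polynomial rate. Even for normal errors the reduction worsens the rate (Illustration 3.8). On the line there is no fixed basis that diagonalises the problem for all $\mu$, and the noise sample must also reveal which statistics are worth computing. We show that the rule "$m=n$ is enough" survives for light tails and fails beyond an explicit threshold.

Let $\mathcal F$ be the Sobolev ellipsoid of densities defined in Section 2, of order $p\ge1$. Let
$$R_n^\star(\mu):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_{f,\mu}\|\hat f-f\|^2$$
be the minimax $L^2$-risk when $\mu$ is known. For a family $\mathcal M$ of error laws, the *price* of not knowing $\mu$ is
$$\mathcal P_{n,m}(\mathcal M):=\inf_{\hat f}\ \sup_{\mu\in\mathcal M}\ \frac{\sup_{f\in\mathcal F}\mathbb E_{f,\mu}\|\hat f-f\|^2}{R_n^\star(\mu)},$$
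where $\hat f$ now uses the two samples but not $\mu$. A bounded price means optimality for every law in $\mathcal M$, and not just for the hardest one. We consider the tail classes
$$\begin{aligned}\mathcal W_\gamma^L&:=\{\mu:\ \mu([t,t+1])\le L\exp(-|t|^\gamma)\text{ for all }t\in\mathbb R\},&&\gamma>0,\\ \mathcal S_s^L&:=\{\mu:\ \mu([t,t+1])\le L(1+|t|)^{-s}\text{ for all }t\in\mathbb R\},&&s\ge2 .\end{aligned}$$
Theorems 3.4 and 3.6 give the following picture for $m\ge n$ and sufficiently large $L$.

| Class | Noise sample for a bounded price | Price at $m=n$ |
|---|---|---|
| $\mathcal W_\gamma^L$, $\gamma>1/(2p)$ | $m=n$ suffices | bounded |
| $\mathcal W_\gamma^L$, $\gamma<1/(2p)$ | threshold at $n(\log n)^{1/\gamma-2p+o(1)}$ | unbounded |
| $\mathcal S_s^L$ | threshold at $n^{s/(s-1)+o(1)}$ | $n^{3/(4s)}$ up to logarithms |

Our estimators use the ellipsoid $\mathcal F$, as the benchmark does. Adaptation to its order is not treated here.

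Deconvolution with a noise sample is studied by Neumann (1997), Efromovich (1997), Johannes (2009), Comte and Lacour (2011) and Kappus and Mabon (2014). These authors divide by an estimate of a nonvanishing characteristic function, and their rates refer to its decay. For known errors, zeros of specified form are treated by Hall and Meister (2007), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021). Meister (2007) needs the characteristic function only near the origin when the signal has compact support. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow very general unknown errors in repeated measurements. The general guarantees of these last two papers are logarithmic, however informative the error law is. We know of no earlier determination of the price or of its thresholds.

Several ingredients are borrowed. The description of $R_n^\star(\mu)$ in Section 2 is a version of the near-optimality of linear estimators over ellipsoids (Pinsker, 1980; Juditsky and Nemirovski, 2018; Pathak, Wainwright and Xiao, 2024). One of our preliminary estimators follows the extrapolation idea of Meister (2007). The other is a penalised form of the split-sample instrumental variable estimator of Angrist and Krueger (1995). Chi-square bounds for smoothed empirical measures appear in Goldfeld et al. (2020). Hiding light cells among heavy ones is a device from closeness testing (Batu et al., 2013), and Gerber and Polyanskiy (2024) study a related trade-off between two sample sizes in testing.

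Section 2 describes the benchmark. Section 3 constructs the estimators and states the main results. The proofs are in the Appendix.

## 2 Minimax benchmark: known error law

**Notations.** Functions in $L^2:=L^2[0,1]$ are real and are extended by zero to $\mathbb R$. Those with integral zero form $L_0^2$, and $[h]_j$ denotes the $j$-th Fourier coefficient of $h$. Fix $p\ge1$ and $r>0$. Let $\mathcal H$ be the space of $h\in L_0^2$ with
$$\|h\|_{\mathcal H}^2:=r^{-1}\sum_{j\ne0}|j|^{2p}|[h]_j|^2<\infty,$$
and let $\mathcal B$ be its unit ball. Put $\mathcal F:=\{1+h:\ h\in\mathcal B,\ 1+h\ge0\}$. This set is convex and compact in $L^2$, and $\Pi$ denotes the projection onto it.

Positive constants $c,C$ may change from line to line. They depend only on $p$, $r$ and, where these are present, on the family of error laws and on $\beta$. In particular $\|h\|_\infty\le C\|h\|_{\mathcal H}$, so estimators with values in $\mathcal F$ have bounded loss. Operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{HS}$.

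The density of $Y$ for $f=1$ is $g_\mu(y):=\mu([y-1,y])$. The Fisher information in direction $h$ is $I_\mu(h):=\int(h*\mu)^2/g_\mu$, with $0/0=0$. By the Cauchy–Schwarz inequality and $g_\mu\le1$,
$$(h*\mu)^2\le g_\mu\cdot(h^2*\mu),\qquad \|h*\mu\|^2\le I_\mu(h)\le\|h\|^2.\tag{2.1}$$

**Risk bound.** A *filter* is a measurable map $\Psi:\mathbb R\to L_0^2$. For a weight $w\ge0$ and an operator $A$ write
$$\|\Psi\|_w^2:=\int\|\Psi(y)\|^2w(y)\,dy,\qquad A_\mu^\Psi h:=\int\Psi(y)\,(h*\mu)(y)\,dy,\qquad b(A):=\sup_{h\in\mathcal B}\|h-Ah\|.$$
Define
$$\rho_n(\mu):=\inf_\Psi\big\{b(A_\mu^\Psi)^2+n^{-1}\|\Psi\|_{g_\mu}^2\big\}.\tag{2.2}$$
Since $\|A_\mu^\Psi h\|^2\le\|\Psi\|_{g_\mu}^2I_\mu(h)$, the triangle and Cauchy–Schwarz inequalities give
$$\|h\|^2\le\rho_n(\mu)\big\{\|h\|_{\mathcal H}^2+nI_\mu(h)\big\},\qquad h\in\mathcal H.\tag{2.3}$$
In particular $\rho_n(\mu)\ge c/n$.

**Proposition 2.1.** *For every probability measure $\mu$ and every $n$, we have $c\rho_n(\mu)\le R_n^\star(\mu)\le C\rho_n(\mu)$.*

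The next lemma turns a lower bound on the information into a rate.

**Lemma 2.2.** *Let $D$ be a bounded positive operator on $L^2$ with $I_\mu(h)\ge\langle Dh,h\rangle$ on $L_0^2$. Let $V\subset L^2$ be a finite-dimensional $D$-invariant subspace on which $D$ is invertible, with orthogonal projection $P_V$. Then*
$$\rho_n(\mu)\le\sup_{h\in\mathcal B}\|h-P_Vh\|^2+n^{-1}\operatorname{tr}(D|_V)^{-1}.$$

## 3 Data-driven filters: unknown error law

From now on $m\ge n$. Put $J_z:=[z/2,(z+1)/2)$ and $\ell(y):=\log(e+|y|)$, and define
$$M_m(\mu):=\sum_{z\in\mathbb Z}\Big(\mu(J_z)\wedge\frac{\ell(z)}m\Big),\qquad\omega_m(x):=\log(em)\wedge\frac1{x(1-x)}.$$
Apart from the factor $\ell$, the quantity $M_m(\mu)$ has the order of the expected mass of the cells that the noise sample misses.

For $n'\le n$ and $m'\le m$ we have $\rho_{n'}\le(n/n')\rho_n$ and $M_{m'}\le(m/m')M_m$. Splitting both samples into a fixed number of parts therefore changes only constants. We accordingly describe the estimators as if several independent samples of sizes $n$ and $m$ were available, and each stage uses fresh ones. Bounded values of $n$ need no attention, because $R_n^\star\ge c/n$.

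**Risk bound.** Let $\tilde f\in\mathcal F$ be a preliminary estimator. Let $\hat\mu_1,\hat\mu_2,\hat\mu_3$ be the empirical measures of three noise samples, and put $\hat w:=g_{\hat\mu_1}+\ell/m$. Choose $\hat\Psi$ to minimise, up to $1/n$, the criterion
$$b(A_{\hat\mu_2}^\Psi)^2+n^{-1}\|\Psi\|_{\hat w}^2\tag{3.1}$$
over filters with $\|\Psi\|_\ell<\infty$, and call the value attained $\hat\rho$. Searching a countable dense set makes this choice measurable. The *correction* of $\tilde f$ is
$$\hat f:=\Pi\Big(\tilde f+\frac1n\sum_{i=1}^n\hat\Psi(Y_i)-A_{\hat\mu_3}^{\hat\Psi}\tilde f\Big).\tag{3.2}$$

**Proposition 3.1.** *Let $\mu$ be any probability measure, let $f\in\mathcal F$, and put*
$$Q:=1+nM_m(\mu)\,\mathbb E\int_0^1(\tilde f-f)^2\omega_m .$$

*(i) For every $\delta>0$, $\ \mathbb E\|\hat f-f\|^2\mathbb 1_{\{\hat\rho\le\delta\}}\le C\delta Q$.*

*(ii) There is $c_0>0$ such that $nM_m(\mu)\rho_n(\mu)\le c_0$ implies $\mathbb E\hat\rho\le C\rho_n(\mu)$ and $\mathbb E\|\hat f-f\|^2\le C\rho_n(\mu)Q$.*

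The filter $\hat\Psi$ overfits $\hat\mu_2$. In (3.2) this overfitting acts only on the residual $f-\tilde f$. That is why $nM_m(\mu)$ may tend to infinity without any loss in the rate.

**Light tails.** Let $\hat\phi_Y,\hat\phi_\varepsilon$ be the empirical characteristic functions, and let $\phi_u$ be the Fourier transform of $u$. Take a measurable minimiser
$$\tilde f\in\operatorname*{argmin}_{u\in\mathcal F}\int_{-1}^1|\hat\phi_Y-\phi_u\hat\phi_\varepsilon|^2,\tag{3.3}$$
and put $k_n:=\lceil\log n/(8\log\log n)\rceil$ for $n\ge3$.

**Lemma 3.2.** *Let $\mathcal M$ be a tight family of laws. Uniformly in $f\in\mathcal F$ and $\mu\in\mathcal M$, the estimator (3.3) satisfies*
$$\mathbb E\int_0^1(\tilde f-f)^2(x)\Big(k_n\wedge\frac1{x(1-x)}\Big)dx\le Ck_n^{-2p}.$$
*In particular $R_n^\star(\mu)\le Ck_n^{-2p}$.*

The weight in this lemma is needed. Bounding $\omega_m$ by its maximum would cost a factor $\log n$ and miss the threshold below.

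**Theorem 3.3.** *Let $\mathcal M$ be tight and $m\ge n\ge3$. Let $\hat f$ be the correction of (3.3), which does not depend on $\mathcal M$. There are $c,C>0$ such that every $\mu\in\mathcal M$ with*
$$nM_m(\mu)\log(em)\le c\,k_n^{2p+1}\tag{3.4}$$
*satisfies $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\le CR_n^\star(\mu)$.*

**Theorem 3.4.** *Let $p\ge1$, $\gamma>0$, $\beta\ge0$ and $m=\lceil n(\log n)^\beta\rceil$.*

*(i) If $\beta>1/\gamma-2p$, then $\mathcal P_{n,m}(\mathcal W_\gamma^L)$ is bounded in $n$. The estimator of Theorem 3.3 achieves this.*

*(ii) If $\beta<1/\gamma-2p$ and $L\ge L_0(\gamma)$, then for all large $n$*
$$\mathcal P_{n,m}(\mathcal W_\gamma^L)\ge c\,\frac{(\log n)^{(1/\gamma-2p-\beta)/3}}{\log\log n}.$$

**Heavy tails.** For the class $\mathcal S_s^L$ put
$$T:=m^{1/s},\qquad\Theta:=nT/m,\qquad\lambda:=\sqrt\Theta/n.$$
When $\Theta$ is a positive power of $n$, we need a better preliminary estimator. With three noise samples define
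$$a(y):=T\wedge(1\vee|y|/T),\qquad W:=\frac{a}{g_{\hat\mu_1}+m^{-1}\log m}.$$
Let $\check h\in\mathcal H$ solve, for all $v\in\mathcal H$,
$$\lambda\langle v,\check h\rangle_{\mathcal H}+\int(v*\hat\mu_2)\,\big((1+\check h)*\hat\mu_3\big)\,W=\frac1n\sum_{i=1}^n(v*\hat\mu_2)(Y_i)\,W(Y_i).\tag{3.5}$$
Set $\check h:=0$ if there is no unique solution, and put $\check f:=\Pi(1+\check h)$.

**Lemma 3.5.** *Let $s\ge2$ and $m\asymp n^\beta$ with $1\le\beta<s/(s-1)$. Uniformly in $f\in\mathcal F$ and $\mu\in\mathcal S_s^L$,*
$$\mathbb E\|\check f-f\|^2\le C\big\{\Theta^{3/4}\rho_n(\mu)\log^2m+\Theta^{-1}\big\}.$$

**Theorem 3.6.** *Let $p\ge1$, $s\ge2$, $\beta\ge1$ and $m=\lceil n^\beta\rceil$.*

*(i) If $\beta\ge s/(s-1)$, then $\mathcal P_{n,m}(\mathcal S_s^L)$ is bounded in $n$. The estimator of Theorem 3.3 achieves this.*

*(ii) If $\beta<s/(s-1)$ and $L\ge L_0(s)$, then for all large $n$*
$$c(\log n)^{-2p-13}\ \le\ \frac{\mathcal P_{n,m}(\mathcal S_s^L)}{(n\,m^{1/s-1})^{3/4}}\ \le\ C(\log n)^4 .$$
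*The upper bound is achieved by correcting $\check f$ when $\hat\rho\le\Theta^{-3/2}$, and keeping $\check f$ otherwise.*

**Remark 3.7.** The exponent $3/4$ arises as follows. Take about $T$ separated cells. Half of them carry an atom of mass $\alpha/m$, and the others carry uninformative noise of mass $1/m$. A statistician who knows $\mu$ recovers about $\Theta\alpha$ values of $X$ exactly. Without $\mu$, an atom must be hit twice to be useful. Such coincidences form a fraction $\alpha^2$ of all coincidences, so they are worth only $\Theta\alpha^4$ observations. At $\alpha=\Theta^{-1/4}$ the two numbers are $\Theta^{3/4}$ and $1$.

The laws used in the lower bounds depend on $n$. We leave open the boundary case $\beta=1/\gamma-2p$, and we do not claim that the power of $\log n$ in Theorem 3.4(ii) is the largest possible.

**Illustration 3.8.** Every law with an exponential moment belongs to $\mathcal W_{3/4}^L$ for some $L$. With $m=n$, a single estimator thus attains the known-error minimax rate for all such laws, including discrete and singular ones.

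For normal errors its risk is $O((\log\log n/\log n)^{2p})$ by Lemma 3.2. The minimax rate from the data modulo one is $(\log n)^{-p}$.

For errors uniform on $[0,1]$ we have $(h*\mu)(y)=\int_0^yh$ on $[0,1]$. Hence $I_\mu(h)\ge\sum_{j\neq 0}|[h]_j|^2/(2\pi j)^2$ on $L_0^2$. By Lemma 2.2 the same estimator has risk $O(n^{-2p/(2p+3)})$.

## Appendix

### A Preliminaries

**Lemma A.1.** *Let $\mu$ be any law and $\hat\mu$ the empirical measure of $m\ge3$ draws. Let $x\in(0,1)$ and $z\in\mathbb Z$.*

*(i) $\mu\{t\in J_z:\ g_\mu(x+t)\le u\}\le u$ for all $u\ge0$.*

*(ii) $\displaystyle\int_{J_z}\frac{\mu(dt)}{1+mg_\mu(x+t)}\le\big(\mu(J_z)\wedge m^{-1}\big)\,\omega_m(x)$.*

*(iii) The variable $\Lambda:=\sup_y(g_\mu+\ell/m)/(g_{\hat\mu}+\ell/m)\ge1$ satisfies $\mathbb E\Lambda^2\le C$.*

*(iv) With probability at least $1-1/m$, the ratio of $g_{\hat\mu}+m^{-1}\log m$ to $g_\mu+m^{-1}\log m$ lies in $[c,C]$ everywhere.*

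*Proof.* (i) Suppose $x\ge1/2$; the other case is symmetric. Then $g_\mu(x+t)\ge\mu(J_z\cap[t,\infty))$ for $t\in J_z$. The set of $t$ for which the right side is at most $u$ is an increasing union of intervals of mass at most $u$.

(ii) By (i) the integral is at most
$$\int_0^{\mu(J_z)}\frac{du}{1+mu}\le\big(\mu(J_z)\wedge m^{-1}\big)\log(em).$$
Next put $\delta:=x\wedge(1-x)\ge x(1-x)$, and cut $J_z$ into at most $1/\delta$ intervals $J'$ of length at most $\delta$. For $t\in J'$ we have $g_\mu(x+t)\ge\mu(J')$. So each $J'$ contributes at most $\mu(J_z)\wedge m^{-1}$.

(iii) For $y\in[z,z+1)$ split $[y-1,y]$ at $z$. Each of the two parts runs through a nested family of intervals $E$. Along such a family the counts $m\hat\mu(E)$ have the joint law of $N(m\mu(E))$, where $N(v)$ counts the points in $[0,v]$ of a uniform $m$-sample on $[0,m]$. For $u\ge2$, Chernoff's bound gives
$$\mathbb P\big(\exists v\le m:\ v>u(N(v)+\ell(z))\big)\le\sum_{j\ge0}\mathbb P\big(N(u(j+\ell(z)))\le j\big)\le\sum_{j\ge0}e^{-u(j+\ell(z))/8},$$
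where terms with $u(j+\ell(z))>m$ are omitted from the middle sum. Summing over $z$ yields $\mathbb P(\Lambda>4u+1)\le Ce^{-u/16}$ for $u\ge32$.

(iv) Reduce to uniform variables by the quantile transform, and enclose each interval between two intervals with endpoints in $m^{-1}\mathbb Z$. Bernstein's inequality and a union bound show that, with the stated probability, $|\hat\mu(E)-\mu(E)|\le\mu(E)/2+Cm^{-1}\log m$ for all intervals $E$. ∎

### B Proofs of Section 2

In this section $Kh:=(h*\mu)/\sqrt{g_\mu}$, a contraction from $L_0^2$ to $L^2(\mathbb R)$. Let $G:L^2(\mathbb R)\to L_0^2$ be Hilbert–Schmidt. Dividing its kernel by $\sqrt{g_\mu}$ on $\{g_\mu>0\}$ gives a filter with $A_\mu^\Psi=GK$ on $L_0^2$ and $\|\Psi\|_{g_\mu}\le\|G\|_{HS}$.

*Proof of Proposition 2.1.* The estimator $1+n^{-1}\sum_i\Psi(Y_i)-A_\mu^\Psi1$ has bias at most $b(A_\mu^\Psi)$. Its variance is at most $C\|\Psi\|_{g_\mu}^2/n$, because $f*\mu\le Cg_\mu$. This proves the upper bound.

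For the lower bound let $V\subset L_0^2$ consist of the trigonometric polynomials of degree at most $N$, and put
$$\rho^V:=\min_{G:KV\to V}\ \max_\Sigma\big\{\operatorname{tr}[(\mathrm{Id}-GK)\Sigma(\mathrm{Id}-GK)^*]+n^{-1}\|G\|_{HS}^2\big\}.$$
Here $\Sigma$ ranges over the convex hull of $\{h\otimes h:h\in\mathcal B\cap V\}$. This set is compact, and the criterion is convex in $G$ and affine in $\Sigma$. So minimum and maximum may be interchanged.

Diagonalising a maximiser in the inner product of $\mathcal H$ gives $\Sigma=\sum_iu_i\otimes u_i$, with nonzero $\mathcal H$-orthogonal $u_i$ and $\sum_i\|u_i\|_{\mathcal H}^2\le1$. Put $Ut:=\sum_it_iu_i$ and $J:=U^*K^*KU$. The minimisation over $G$ is a ridge regression, and gives
$$\rho^V=\operatorname{tr}\,U(\mathrm{Id}+nJ)^{-1}U^*.$$

If all $|t_i|\le1$, then $Ut\in\mathcal B$. For a small constant $\delta\in(0,1)$, the density $f_t:=1+\delta Ut$ therefore lies in $\mathcal F$ and is at least $1/2$. The Fisher information matrix of $t$ is thus at most $2n\delta^2J$.

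Give the $t_i$ independent prior densities $\cos^2(\pi t_i/2)$ on $[-1,1]$, each of information $\pi^2$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) bounds the Bayes mean squared error matrix from below by the inverse of the sum of the prior and the averaged Fisher information. Here this gives the lower bound $(\pi^2\mathrm{Id}+2n\delta^2J)^{-1}$. Projecting any estimator onto the affine span of the $f_t$, we obtain $R_n^\star\ge\delta^2\pi^{-2}\rho^V$.

Finally extend a minimising $G$ by zero. Then $\|G\|^2\le CnR_n^\star$ for every $N$, and
$$b(GK)\le\sup_{h\in\mathcal B\cap V}\|h-GKh\|+(1+\|G\|)\sqrt r\,N^{-p}.$$
Letting $N\to\infty$ gives $\rho_n\le CR_n^\star$. ∎

*Proof of Lemma 2.2.* By assumption there is a contraction $R$ with $RK=D^{1/2}$ on $L_0^2$. Let $P_0$ be the projection onto $L_0^2$, and take $G:=P_0(D|_V)^{-1/2}P_VR$. Then $GK=P_0P_V$ on $L_0^2$, and $\|G\|_{HS}^2\le\operatorname{tr}(D|_V)^{-1}$. ∎

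### C Proofs of Section 3

We abbreviate $g=g_\mu$, $\rho=\rho_n(\mu)$ and $M=M_m(\mu)$.

#### C.1 Proof of Proposition 3.1

Put $h:=f-\tilde f\in2\mathcal B$ and $w:=g+\ell/m$. Write $A,A_2,A_3$ for $A_\nu^{\hat\Psi}$ with $\nu=\mu,\hat\mu_2,\hat\mu_3$. Before the projection, the error in (3.2) equals
$$\Big(\frac1n\sum_i\hat\Psi(Y_i)-Af\Big)+(A-A_3)\tilde f+(A-A_2)h+(A_2h-h).$$

Condition on $\tilde f,\hat\mu_1,\hat\mu_2$, and let $\Lambda=\sup w/\hat w$. The first two terms are centred averages. Since $f$ and $\tilde f$ are bounded and $m\ge n$, their second moments are at most $C\|\hat\Psi\|_g^2/n\le C\Lambda\hat\rho$. The fourth term has squared norm at most $4\hat\rho$. By Cauchy–Schwarz the third has squared norm at most $n\hat\rho\Lambda Z$, where
$$Z:=\int\big(h*(\hat\mu_2-\mu)\big)^2/w .$$
Hence
$$\mathbb E\big[\|\hat f-f\|^2\,\big|\,\tilde f,\hat\mu_1,\hat\mu_2\big]\le C\hat\rho\,\Lambda\,(1+nZ).\tag{C.1}$$
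The variable $Z$ is independent of $\hat\mu_1$. By Lemma A.1(ii),
$$\mathbb E[Z\mid\tilde f]\le\frac1m\int\frac{h^2*\mu}{w}\le M\int_0^1h^2\omega_m,$$
so $\mathbb E(1+nZ)\le Q$. Together with Lemma A.1(iii) this proves (i).

For (ii) we construct a competitor in (3.1). Choose $\Psi^\circ$ with value at most $2\rho$ in (2.2), and write $A^\circ:=A_\mu^{\Psi^\circ}$. Put $S:=\{g\ge\ell/m\}$, $\Psi':=\Psi^\circ\mathbb 1_S$ and $\Delta:=A_{\hat\mu_2}^{\Psi'}-A^\circ$, regarded as an operator on $L_0^2$.

Lemma A.1(i) gives $\mu\{t:x+t\notin S\}\le CM$ for every $x$. Thus, by (2.1),
$$\|(A^\circ-A_\mu^{\Psi'})v\|^2\le2n\rho\int_{S^c}v^2*\mu\le Cn\rho M\|v\|^2\le\|v\|^2/16$$
if $c_0$ is small. Further, $\|A_{\delta_t}^{\Psi'}\|_{HS}^2\le\int_0^1\|\Psi'(x+t)\|^2dx$, and therefore
$$\mathbb E\|A_{\hat\mu_2}^{\Psi'}-A_\mu^{\Psi'}\|_{HS}^2\le\|\Psi^\circ\|_g^2/m\le2\rho .$$
So the event $\Omega:=\{\|\Delta\|\le1/2\}$ satisfies $\mathbb P(\Omega^c)\le32\rho$.

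On $\Omega$ the filter $\Psi:=(\mathrm{Id}+\Delta)^{-1}\Psi'$ is admissible, and
$$\mathrm{Id}-A_{\hat\mu_2}^\Psi=(\mathrm{Id}+\Delta)^{-1}(\mathrm{Id}-A^\circ).$$
Consequently, on $\Omega$,
$$\hat\rho\le\rho':=8\rho+4n^{-1}\|\Psi'\|_{\hat w}^2+n^{-1}.$$
The variable $\rho'$ depends on $\hat\mu_1$ only. On $S$ we have $\mathbb E\hat w^2\le9g^2$, so Minkowski's inequality gives $\mathbb E\rho'^2\le C\rho^2$. Hence $\mathbb E\rho'\Lambda\le C\rho$.

We now use (C.1) on $\Omega$. On $\Omega^c$ the loss is bounded, and so is $\hat\rho$, by comparison with $\Psi=0$. Both assertions of (ii) follow. ∎

#### C.2 Proof of Theorems 3.3, 3.4(i) and 3.6(i)

For large $n$ we have $k_n\le\log(em)$, and hence
$$\omega_m(x)\le\frac{\log(em)}{k_n}\Big(k_n\wedge\frac1{x(1-x)}\Big).$$
Under (3.4) with small $c$, Lemma 3.2 and Proposition 2.1 give $Q\le C$ and $nM\rho\le c_0$. Proposition 3.1(ii) then proves Theorem 3.3.

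Both tail classes are tight. Split the sum defining $M$ at $|z|/2=(2\log m)^{1/\gamma}$ and at $|z|/2=m^{1/s}$, respectively. This gives
$$M\le Cm^{-1}(\log m)^{1/\gamma}\log\log m\ \text{ on }\mathcal W_\gamma^L,\qquad M\le Cm^{1/s-1}\log m\ \text{ on }\mathcal S_s^L.\tag{C.2}$$
The left side of (3.4) is therefore at most $C(\log n)^{1+1/\gamma-\beta}\log\log n$ in Theorem 3.4(i), and at most $C\log^2n$ in Theorem 3.6(i). Both bounds are $o(k_n^{2p+1})$. ∎

*Proof of Lemma 3.2.* Put $h:=\tilde f-f$ and $k:=k_n$. Comparing the criterion in (3.3) at $\tilde f$ and at $f$ gives $\mathbb E\int_{-1}^1|\phi_h\phi_\mu|^2\le C/n$. By tightness $|\phi_\mu|\ge1/2$ on a fixed interval $[-t_0,t_0]\subset[-1,1]$. So $\eta:=\|\phi_h\|_{L^2[-t_0,t_0]}$ satisfies $\mathbb E\eta^2\le C/n$.

Let $H(t):=h((1+t)/2)$ on $[-1,1]$, with moments $a_j:=\int H(t)t^j\,dt$. Then
$$2|\phi_h(\xi)|=\Big|\sum_ja_j(i\xi/2)^j/j!\Big|.$$
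For $|\xi|\le1$, truncating the series at degree $4k$ costs at most $C/(4k)!$. By expansion in Legendre polynomials, the coefficients of a polynomial of degree $4k$ are at most $C^k$ times its $L^2[-t_0,t_0]$-norm. As $(4k)!\ge(2k)!^2$, we get
$$\max_{j\le2k}|a_j|\le C^k\{(2k)!\,\eta+1/(2k)!\}.$$
Let $P_j$ be the projection onto polynomials of degree at most $j$, and put $\delta:=\|P_{2k}H\|\le C^k\max_{j\le2k}|a_j|$. Since $(2k)!=n^{1/4+o(1)}$ and $C^k=n^{o(1)}$, we have $\mathbb E\delta^2\le n^{-1/2+o(1)}$.

The Legendre operator has eigenvalues $j(j+1)$. Hence every $F$ with a square integrable derivative satisfies
$$\|F\|^2\le\|P_kF\|^2+k^{-2}\int_{-1}^1(1-t^2)F'(t)^2\,dt.\tag{C.3}$$
Splitting the Fourier series of $h\in2\mathcal B$ at a small multiple of $k$ gives $k^{-2}\|H'\|^2\le\frac12\|H\|^2+Ck^{-2p}$. With (C.3) for $F=H$ it follows that
$$\|H\|^2+k^{-2}\|H'\|^2\le C(\delta^2+k^{-2p}).$$

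Now apply (C.3) to $F=t^jH$ for $0\le j<k$, and note that $\|P_k(t^jH)\|\le\delta$. Summing over $j$, and using $(1-t^2)\sum_jt^{2j}\le1$, we obtain
$$\int H^2\sum_{j<k}t^{2j}\le k\delta^2+2k^{-2}\|H'\|^2+2\|H\|^2\le C(k\delta^2+k^{-2p}).$$
Finally $\sum_{j<k}t^{2j}\ge c\,(k\wedge(1-t^2)^{-1})$, and $1-t^2=4x(1-x)$ for $t=2x-1$. This proves the first claim. The second follows because a statistician who knows $\mu$ can simulate the noise sample. ∎

#### C.3 Proof of the upper bound in Theorem 3.6(ii)

Let $\check R:=\mathbb E\|\check f-f\|^2$. By (C.2), $Q\le1+C\Theta\check R\log^2m$.

Suppose first that $\rho\ge\Theta^{-7/4}$. Then Lemma 3.5 gives $\check R\le C\Theta^{3/4}\rho\log^2m$. By Proposition 3.1(i) the risk is at most
$$C\Theta^{-3/2}Q+\check R\le C\Theta^{3/4}\rho\log^4m.$$

Suppose now that $\rho<\Theta^{-7/4}$. Then $\check R\le C\Theta^{-1}\log^2m$ and $Q\le C\log^4m$, while $nM\rho\le C\Theta^{-3/4}\log m\to0$. The variable $\hat\rho$ is independent of $\check f$. Proposition 3.1(ii) and Markov's inequality bound the risk by
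$$C\rho Q+C\rho\,\Theta^{3/2}\check R\le C\Theta^{1/2}\rho\log^4m.$$
Proposition 2.1 completes the argument. ∎

*Proof of Lemma 3.5.* Put $\bar\rho:=\Theta^{3/4}\rho$. As the loss is bounded, we may assume that $n$ is large and that $\bar\rho\log^2m$ is below a small constant. We condition on $\hat\mu_1$ and work on the event of Lemma A.1(iv). Its complement contributes at most $C/m\le C/\Theta$.

*Step 1: the operators.* In this proof $K_\nu v:=\sqrt W\,(v*\nu)$. Write $K:=K_\mu$, $K_j:=K_{\hat\mu_j}$, $\Delta_j:=K_j-K$ and $\tau:=Tm^{-1}\log m$. Adjoints refer to the restrictions to $L_0^2$. We have
$$W\le mT,\qquad Wg\le C,\qquad\sup_{x\in(0,1)}\mathbb E\,W(x+\varepsilon)\le Cm\tau .$$
For $|y|>T$ the second bound follows from $W\le ma$ and $g(y)\le C|y|^{-s}$. For the third, Lemma A.1(ii) handles the cells with $|z|\le2T$. The other cells contribute at most $Cm\sum_{t>T}a(t)t^{-s}\le CT\log m$, because $s\ge2$.

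Each $\Delta=\Delta_j$ is an average of $m$ independent copies $\Xi_i$ of the centred operator $\Xi:=K_{\delta_\varepsilon}-K$. The three bounds give $\|\Xi\|^2\le4mT$, $\|\mathbb E\Xi\Xi^*\|\le C$ and $\|\mathbb E\Xi^*\Xi\|\le Cm\tau$. For nonrandom $G$ between the appropriate spaces it follows that
$$\mathbb E\|G\Delta\|_{HS}^2\le\frac Cm\|G\|_{HS}^2,\qquad\mathbb E\|\Delta G\|_{HS}^2\le C\tau\|G\|_{HS}^2,\qquad\mathbb E\|\Delta G\Delta\|_{HS}^2\le\frac{C\tau}m\|G\|_{HS}^2.\tag{C.4}$$
To check the last bound, expand $\Delta G\Delta=m^{-2}\sum_{i,j}\Xi_iG\Xi_j$.

- The off-diagonal part has second moment at most $2m^{-2}\mathbb E\|\Xi_1G\Xi_2\|_{HS}^2\le C\tau m^{-1}\|G\|_{HS}^2$.
- The mean of the diagonal part has squared norm at most $m^{-2}\|\mathbb E\Xi\Xi^*\|\,\mathbb E\|G\Xi\|_{HS}^2\le Cm^{-2}\|G\|_{HS}^2$.
- The variance of the diagonal part is at most $m^{-3}\mathbb E\|\Xi G\Xi\|_{HS}^2\le CTm^{-2}\|G\|_{HS}^2$.

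*Step 2: the population problem.* On $E:=\{Wg<\Theta^{-1/4}\}$ we have $g\le C\Theta^{-1/4}\log m/(ma)$. Apply Lemma A.1(i) to the cells with $|z|\le2T^2$. The remaining cells have total mass at most $CT^{2-2s}\le C/m$. Since $\Theta\le T$, we find
$$\mu\{t:x+t\in E\}\le C\Theta^{-1/4}Tm^{-1}\log^2m .$$
Therefore, by (2.1),
$$nI_\mu(v)\le n\Theta^{1/4}\|Kv\|^2+C\Theta^{3/4}\log^2m\,\|v\|^2 .$$
Insert this in (2.3) and absorb the last term. With $[u,v]:=\lambda\langle u,v\rangle_{\mathcal H}+\langle Ku,Kv\rangle$, the result is
$$\lambda\|v\|^2\le2\bar\rho\,[v,v],\qquad v\in\mathcal H.\tag{C.5}$$

Define $\Gamma:L_0^2\to\mathcal H$ by $[\Gamma z,v]=\langle z,v\rangle$ for all $v\in\mathcal H$. As an operator on $L_0^2$ it is positive, with $\langle\Gamma z,z\rangle=\sup_v\langle z,v\rangle^2/[v,v]$. Hence $0\preceq K\Gamma K^*\preceq\mathrm{Id}$ and $\|K\Gamma\|_{HS}^2\le\operatorname{tr}\Gamma$. By (C.5) and $p\ge1$, the $j$-th eigenvalue of $\lambda\Gamma$ is at most $C(\bar\rho\wedge j^{-2})$. Thus
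$$\|\lambda\Gamma\|\le2\bar\rho,\qquad\operatorname{tr}\lambda\Gamma\le C\bar\rho^{1/2},\qquad\|\lambda\Gamma\|_{HS}^2\le C\bar\rho^{3/2}.\tag{C.6}$$

Write $f=1+h$, and define $u\in\mathcal H$ by $[u,v]=\lambda\langle h,v\rangle_{\mathcal H}$ for all $v$. Then $[u,u]\le\lambda$, so $\|u\|^2\le2\bar\rho$ and $\|Ku\|^2\le\lambda$.

*Step 3: the empirical problem.* By (C.4), the event $\Omega_2:=\{\|\Gamma K^*\Delta_2\|\le1/2\}$ fails with probability at most $C\operatorname{tr}\Gamma/m$. On $\Omega_2$ define
$$\Gamma':=(\mathrm{Id}+\Gamma K^*\Delta_2)^{-1}\Gamma=\Gamma(\mathrm{Id}-K^*\Delta_2\Gamma'),\qquad G:=(K_2\Gamma')^*.$$
Then $\|\Gamma'\|\le2\|\Gamma\|$, and
$$G^*=K\Gamma+(\mathrm{Id}-K\Gamma K^*)\Delta_2\Gamma',\qquad\Delta_2\Gamma'=\Delta_2\Gamma-(\Delta_2\Gamma K^*\Delta_2)\Gamma'.$$
As $\operatorname{tr}\Gamma\le Cm$, the bounds (C.4) give
$$\mathbb E\|G\|_{HS}^2\mathbb 1_{\Omega_2}\le C\big(\operatorname{tr}\Gamma+\tau\|\Gamma\|_{HS}^2\big).\tag{C.7}$$

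For $v=\Gamma'z$ and any $v'\in\mathcal H$, the definitions give
$$\lambda\langle v,v'\rangle_{\mathcal H}+\langle K_2v,Kv'\rangle=\langle z,v'\rangle,\qquad\lambda\langle v,h\rangle_{\mathcal H}=\langle z,u\rangle-\langle\Delta_2\Gamma'z,Ku\rangle .$$
Testing (3.5) with these $v$ shows that every solution satisfies
$$(\mathrm{Id}+G\Delta_3)(\check h-h)=\xi-u+\Gamma'^*\Delta_2^*Ku,\tag{C.8}$$
where
$$\langle\xi,z\rangle:=\frac1n\sum_i(\sqrt W\,G^*z)(Y_i)-\langle G^*z,K_3f\rangle .$$
Given $\hat\mu_2$, the two terms on the right have the same mean. Since $Wg\le C$, each has variance at most $C\|G^*z\|^2/n$. So $\mathbb E[\|\xi\|^2\mid\hat\mu_2]\le C\|G\|_{HS}^2/n$.

The event $\Omega_3:=\{\|G\Delta_3\|\le1/2\}$ fails with conditional probability at most $C\|G\|_{HS}^2/m$. On $\Omega_2\cap\Omega_3$, the same test functions show that the homogeneous form of (3.5) has only the zero solution. Its operator on $\mathcal H$ is $\lambda\mathrm{Id}$ plus a compact operator, so (3.5) is uniquely solvable there.

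Finally, $\mathbb E\|\Delta_2^*Ku\|^2\le C\lambda/m$ by (C.4). Combining (C.6)–(C.8) with the two failure probabilities, the conditional risk is at most
$$C\Big\{\bar\rho+\frac{\operatorname{tr}\Gamma}n+\frac{\tau\|\Gamma\|_{HS}^2}n+\frac{\lambda\|\Gamma\|^2}m\Big\}\le C\big\{\bar\rho+(\bar\rho/\Theta)^{1/2}+\bar\rho^{3/2}\log m\big\}\le C(\bar\rho+\Theta^{-1}).\qquad∎$$

#### C.4 Proof of the lower bounds in Theorems 3.4(ii) and 3.6(ii)

We refer to the two theorems as cases (W) and (S), and take $n$ large throughout. The main part of the error law must hide one direction $h$ while hiding few others. The following lemma, proved at the end, supplies such laws.

**Lemma C.1.** *Put $q:=\lceil\log n\rceil$. There are an integer $d\asymp\log n$, a nonzero $h\in\mathcal H$, and laws $\mu_W,\mu_S$ on $[-q,q+2]$ with the following properties.*

*(a) $\|h\|_{\mathcal H}\le Cd^p\|h\|$. Both laws $\mu_0\in\{\mu_W,\mu_S\}$ satisfy $I_{\mu_0}(h)\le C\|h\|^2/n$, and $\mu_0([t,t+1])\le C_04^{-|t|}$ with a numerical constant $C_0$.*

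*(b) Suppose that a law $\mu$ satisfies $I_\mu(v)\ge\frac12I_{\mu_0}(v)+(\sigma/n)\|v\|^2$ for all $v\in L^2$, where $\sigma\ge1$. If $\mu_0=\mu_W$, then*
$$\rho_n(\mu)\le C\{(dl)^{-2p}+l\sigma^{-1}\log(d\sigma)\}\quad\text{for every integer }l\ge1.$$
*If $\mu_0=\mu_S$, then $\rho_n(\mu)\le Cd^{12}(n^{-2/3}+\sigma^{-1})$.*

*Moreover $\|h*B\|^2\le\|h\|^2/n$, where $B$ is the law of a $\mathrm{Binomial}(d,1/2)$ variable divided by $d$.*

*Step 1: a random error law.* Scale $h$ so that $\|h\|=c_1d^{-p}$, with a small constant $c_1$. Then $\|h\|_\infty\le Cc_1\le1$, and both $f_0:=1$ and $f_1:=1+h$ lie in $\mathcal F$. With $\Theta_0:=nT_0/m$, choose
$$\begin{aligned}\text{(W)}\quad&\mu_0=\mu_W,&&T_0=\lfloor(\log m)^{1/\gamma}/5\rfloor,&&\alpha=d^p\Theta_0^{-1/2},\\ \text{(S)}\quad&\mu_0=\mu_S,&&T_0=\lfloor m^{1/s}/6\rfloor,&&\alpha=(d\Theta_0)^{-1/4}.\end{aligned}$$
In both cases $\alpha\to0$, $T_0\ge q$ and $\Theta_0\le\sqrt n$. Note that $\gamma<1/2$ in case (W).

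Let $\eta_1,\dots,\eta_{T_0}$ be independent random measures. With probability $1/2$ put $\eta_t=B$. Otherwise put $\eta_t=\alpha\delta_u$ with $u\sim B$. Define
$$\tilde\mu:=\mu_0+\frac1m\sum_{t=1}^{T_0}\eta_t*\delta_{q+1+3t},\qquad\mu:=\tilde\mu/\tilde\mu(\mathbb R).$$
The normalising constant lies in $[1,2]$. The added cells lie in $[0,5T_0]$, and each has mass at most $1/m$. Hence every realisation of $\mu$ belongs to the tail class if $L\ge L_0$.

The components have disjoint supports even after the addition of $X$, so their Fisher informations add. With probability tending to one, at least $T_0/4$ of the $\eta_t$ are atoms. For such a realisation Lemma C.1(b) applies with $\sigma=\alpha\Theta_0/8$. In case (W) we have $\sigma=d^{2p}/(8\alpha)$, and we take $l=\lceil\alpha^{-1/3}\rceil$. This gives
$$R_n^\star(\mu)\le Cd^{-2p}\alpha^{2/3}\log d\ \text{ in case (W)},\qquad R_n^\star(\mu)\le Cd^{13}\Theta_0^{-3/4}\ \text{ in case (S)}.\tag{C.9}$$

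*Step 2: $f_0$ and $f_1$ cannot be distinguished.* Given $\tilde\mu$, observe independent Poisson processes with intensities $2n\,f_\theta*\tilde\mu$ and $2m\,\tilde\mu$. Let $\mathbb Q_\theta$ be their joint law averaged over $\tilde\mu$, for $\theta=0,1$. It is a product over the main part and the $T_0$ cells. The main part contributes at most $2nI_{\mu_0}(h)\le C\|h\|^2$ to the squared Hellinger distance.

Fix a cell, shift it to the origin, and put $\vartheta:=n/m\le1$. If $\eta_t=B$, the cell contains $i$ contaminated points and $j$ noise points with probability
$$\pi_{ij}=e^{-2\vartheta-2}\frac{(2\vartheta)^i2^j}{i!\,j!}.$$
If $\eta_t$ is an atom, the corresponding probability is $\pi'_{ij}\le e^4\alpha^{i+j}\pi_{ij}$. Given the counts, the positions $y_1,\dots,y_i$ and $t_1,\dots,t_j$ have, in the two situations, the densities
$$D_\theta=\prod_k(f_\theta*B)(y_k)\prod_kB\{t_k\},\qquad S_\theta=\sum_uB\{u\}\prod_kf_\theta(y_k-u)\prod_k\mathbb 1_{\{t_k=u\}}$$
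with respect to Lebesgue and counting measures. So the cell has density $\frac12(\pi_{ij}D_\theta+\pi'_{ij}S_\theta)$. There is no dependence on $\theta$ if $i=0$, and $S_\theta=D_\theta$ if $(i,j)=(1,0)$.

Under $\theta=1$, replace $D_1$ by $D_0$ throughout, and replace $S_1$ by $S_0$ when $(i,j)=(1,0)$. In total variation this costs at most $C\vartheta\|h*B\|_{L^1}\le C\vartheta\|h\|/\sqrt n$ per cell. The remaining squared Hellinger distance per cell is at most $\sum_{i\ge1,\,i+j\ge2}H_{ij}$, where
$$H_{ij}:=\int\Big(\sqrt{\pi_{ij}D_0+\pi'_{ij}S_1}-\sqrt{\pi_{ij}D_0+\pi'_{ij}S_0}\Big)^2 .$$

We bound this sum in two ways. Dropping the common term and conditioning on $u$ gives $H_{ij}\le\pi'_{ij}\,i\,\|h\|^2$. So the sum is at most $C\vartheta\alpha^2\|h\|^2$.

For the second bound put $N:=i+j$. We have $|S_1-S_0|\le2^i\|h\|_\infty S_0$ and $1\wedge x\le x^{1/(N-1)}$. Hence
$$H_{ij}\le\int\frac{\pi'^{\,2}_{ij}(S_1-S_0)^2}{\pi_{ij}D_0+\pi'_{ij}S_0}\le4^i\|h\|_\infty^2\,\pi'_{ij}\int S_0\Big(\frac{\pi'_{ij}S_0}{\pi_{ij}D_0}\Big)^{1/(N-1)}.$$
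The density $D_0$ is the product of the marginal densities of $S_0$. Moreover $S_0$ is at most its first marginal density, because $f_0\le1$. So $S_0/D_0$ is at most a product of $N-1$ reciprocal marginal densities. Under $S_0$ each of these has mean at most $d+1$, since the marginals live on $[0,2]$ or on $d+1$ points. By the inequality of arithmetic and geometric means,
$$\int S_0\,(S_0/D_0)^{1/(N-1)}\le d+1.$$
Since $N+N/(N-1)\ge4$, we obtain $H_{ij}\le C4^i\pi_{ij}\,d\alpha^4\|h\|_\infty^2$. The sum is therefore also at most $C\vartheta d\alpha^4\|h\|_\infty^2$.

Adding over the cells and using the choice of $\alpha$, we find
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\frac{C\Theta_0\|h\|}{\sqrt n}+C\Big\{\|h\|^2+\Theta_0\big(\alpha^2\|h\|^2\wedge d\alpha^4\|h\|_\infty^2\big)\Big\}^{1/2}\le Cc_1\le\frac14 .$$

*Step 3: conclusion.* With probability tending to one, the two processes contain at least $n$ and $m$ points. Given $\tilde\mu$ and the counts, their points in random order are iid samples from $f_\theta*\mu$ and $\mu$. Any estimator therefore yields a test of $\mathbb Q_0$ against $\mathbb Q_1$, whose two error probabilities add up to at least $3/4$.

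It follows that there are $\theta$ and a realisation $\mu$ satisfying (C.9) with
$$\mathbb P_{f_\theta,\mu}\big(\|\hat f-f_\theta\|\ge\|h\|/2\big)\ge1/4.$$
The risk at this pair is at least $cd^{-2p}$. Division by (C.9) gives both lower bounds. ∎

*Proof of Lemma C.1.*

*The spectrum of convolution with $B$.* Identify $L^2$ with $\mathbb R^d\otimes L^2[0,1/d]$ by cutting $[0,1]$ into $d$ equal pieces. Then $\|v*B\|^2=\langle(\mathsf B\otimes\mathrm{Id})v,v\rangle$, where $\mathsf B$ is the $d\times d$ matrix with
$$x^{\top}\mathsf Bx=\int|x(z)|^2\,\Big|\frac{1+z}2\Big|^{2d},\qquad x(z):=\sum_{i<d}x_iz^i .$$
The integral is over the unit circle with normalised arc length. The weight has total mass $c_d=4^{-d}\binom{2d}d\in[(2d+1)^{-1},1]$.

After the substitution $z\mapsto-z$ and normalisation, this is the circular Jacobi weight. Its orthonormal polynomials have real coefficients and satisfy
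$$\varphi_{j+1}=\frac{z\varphi_j+a_j\varphi_j^*}{\sqrt{1-a_j^2}},\qquad a_j=\frac d{j+d+1},\qquad\varphi_0=1,$$
where $\varphi_j^*$ is the reversed polynomial (Ismail, 2005, Section 8.2). On the circle $|\varphi_j^*|=|\varphi_j|$, and $\varphi_j^*(1)=\varphi_j(1)$. Hence
$$\max|\varphi_j|^2=\varphi_j(1)^2=\prod_{i<j}\frac{1+a_i}{1-a_i}=\binom{j+2d}j .$$

For polynomials of degree less than $j$, the largest ratio of $\max|x(z)|^2$ to the normalised weighted integral is therefore
$$N_j:=\sum_{i<j}\binom{i+2d}i=\binom{j+2d}{j-1}.$$
Since $|x|^2\le\max|x(z)|^2\le j|x|^2$, the smallest eigenvalue of the leading $j\times j$ block of $\mathsf B$ lies in $[c_d/N_j,\ jc_d/N_j]$. Also $N_j/N_{j-1}=(j+2d)/(j-1)\ge3$ for $2\le j\le d$.

Let $d$ be the least integer with $N_d=\binom{3d}{d-1}\ge dn$. Then $d\asymp\log n$ and $N_d\le Cdn$. By Cauchy interlacing, the eigenvalues $\lambda_0\le\dots\le\lambda_{d-1}$ of $\mathsf B$ satisfy
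$$\lambda_0\le\frac1n,\qquad\lambda_j\ge\frac{c_d}{N_{d-j}}\ge\frac{c\,3^j}{d^2n}.\tag{C.10}$$

*The direction $h$.* Let $\psi$ be the derivative of $\exp(-1/(t(1-t)))\mathbb 1_{(0,1)}(t)$. It has integral zero, and it satisfies the standard Gevrey bound $\|\psi^{(j)}\|\le C^jj!^2\|\psi\|$. Let $x$ be an eigenvector for $\lambda_0$, and put $h(t):=\sum_ix_i\psi(dt-i)$. Then
$$\|h*B\|^2\le\|h\|^2/n,\qquad\|h^{(j)}\|\le(Cd)^jj!^2\|h\|.$$
Interpolation between $j=0$ and $j=\lceil p\rceil$ gives $\|h\|_{\mathcal H}\le Cd^p\|h\|$.

*The law $\mu_W$.* Let $\nu$ be the law on $\{-q,\dots,q\}$ with weights $\nu_z$ proportional to $4^{-|z|}$, and put $\mu_W:=B*\nu$. The tail bound in (a) is clear.

The function $H:=h*B$ is supported in $[0,2]$, so $(h*\mu_W)^2\le2\sum_z\nu_z^2H(\cdot-z)^2$ almost everywhere. The integer translates of $g_B$ add up to one almost everywhere. Hence $g_{\mu_W}\ge\nu_z/4$ on $(z,z+2)$ for $|z|<q$. For $|z|=q$ we use $g_{\mu_W}\ge\nu_zg_B(\cdot-z)$ and (2.1). This gives
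$$I_{\mu_W}(h)\le8\|H\|^2+4\nu_q\|h\|^2\le12\|h\|^2/n.$$

On the other hand $|\phi_\nu|\ge2\nu_0-1\ge1/5$, so $I_{\mu_W}(v)\ge\|v*B\|^2/25$. Apply Lemma 2.2 with $D=\mathsf B\otimes\mathrm{Id}/50+(\sigma/n)\mathrm{Id}$. Take for $V$ the piecewise polynomials of degree less than $\lceil p\rceil$ on $dl$ equal intervals. This space has the form $\mathbb R^d\otimes V_0$ with $\dim V_0=\lceil p\rceil l$, so it is $D$-invariant.

Its approximation error on $\mathcal B$ is at most $C(dl)^{-p}$. To see this, discard the frequencies above $dl$ and apply Taylor's formula to the rest. By (C.10),
$$n^{-1}\operatorname{tr}(D|_V)^{-1}\le Cl\sum_{j\ge0}\big(\sigma^{-1}\wedge d^23^{-j}\big)\le Cl\sigma^{-1}\log(d\sigma).$$
This proves (b) for $\mu_W$.

*The law $\mu_S$.* Let $\mu'$ be the convolution of $\mu_W$ with the uniform law on $[0,1]$. Its density $g_{\mu_W}$ is at most $1$, and it is bounded below on $[-3,3]$. By Cauchy–Schwarz, $I_{\mu'}\le I_{\mu_W}$.

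Let $\varkappa$ be the reproducing kernel at zero of the polynomials of degree at most $q$ on $[-d^{-3},d^{-3}]$, extended by zero. It has integral one, and its moments of orders $1,\dots,q$ vanish. Its Legendre expansion gives $|\varkappa|\le Cd^5$. Put
$$\mu_S:=\mu'+d^{-6}\big(\delta_0-\varkappa(y)\,dy\big).$$
For large $n$ this is a probability measure with $\mu_S\ge\mu'/2$, and it obeys the tail bound in (a). Taylor's formula gives
$$\|h-h*\varkappa\|\le\|\varkappa\|_{L^1}\,d^{-3q}\,\|h^{(q)}\|/q!\le Cd^2(Cq/d^2)^q\|h\|\le\|h\|/n.$$
Since $g_{\mu_S}\ge c$ on $[-1,2]$, it follows that
$$I_{\mu_S}(h)\le4I_{\mu'}(h)+C\|h-h*\varkappa\|^2\le C\|h\|^2/n.$$

Finally write $\mu_S=d^{-6}\delta_0+\zeta(y)\,dy$, where $\int\zeta^2\le2$. The map $v\mapsto v*\zeta$ on $L^2$ has squared Hilbert–Schmidt norm at most $2$. So at most $8d^{12}$ of its singular values exceed $d^{-6}/2$. Hence $I_{\mu_S}(v)\ge d^{-12}\|v\|^2/4$ on a subspace of codimension at most $8d^{12}$. By the spectral theorem there is then an orthogonal projection $P$, of rank at most $8d^{12}$, such that
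$$I_{\mu_S}(v)\ge d^{-12}\|v-Pv\|^2/4\qquad\text{for all }v\in L^2 .$$

Apply Lemma 2.2 with $D=d^{-12}(\mathrm{Id}-P)/8+(\sigma/n)\mathrm{Id}$. Take for $V$ the sum of the range of $P$ and the trigonometric polynomials of degree at most $n^{1/3}$. As $p\ge1$, this proves (b) for $\mu_S$. ∎
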